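# Lifted moment-SOS hierarchy and exit time from singular domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moment-SOS hierarchy uses semidefinite programming to bracket expectations at the exit time of a polynomial diffusion. A single corner of the domain can limit its convergence to an algebraic rate. We remove this limitation by adding finitely many state variables, each defined by one polynomial equation. Consider an elliptic polynomial diffusion started in a compact subset of a bounded semialgebraic domain which is the interior of its closure. With equations of degree proportional to $\sqrt r$, our relaxations of degree $r$ bracket each joint moment of the exit time and location within $O(e^{-\kappa\sqrt r})$. The dimension and the singularities of the boundary are arbitrary. The constants and the number of added variables depend on the problem.

## 1 Introduction

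The subject of this paper is the cost of certified bounds on the exit time and exit location of a stochastic differential equation (SDE). Such bounds were derived from occupation measures by linear programming in [10] and by semidefinite programming (SDP) in [15]. Henrion, Junca and Velasco [11] proved that the moment sum of squares (SOS) hierarchy converges for functionals of the exit location, and they proposed the moments of the exit time as a next target. An algebraic rate was then obtained in [20]. On the unit ball, a variant of the hierarchy converges faster than any power of the degree [19].

These three convergence proofs assume a smooth boundary, and they approximate the value function in $C^2$ by polynomials. However, a domain defined by several inequalities usually has corners and edges, and it may have tangencies and cusps. The value function then need not be $C^2$, or even continuous, up to the boundary. Positivity certificates are a second obstacle: their worst-case degree grows at least like a power of the inverse positivity margin [23].

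In numerical analysis, singularities are handled by concentrating the resolution near them. This goes back to Newman's rational approximation of $|x|$ [17], and it underlies rational Laplace solvers in the plane [8]. For $hp$ finite elements it relies on analytic regularity theorems, such as those for polygons [2] and three-dimensional polyhedra [5]. For an SOS hierarchy we need more than approximation, namely global sub- and supersolutions with exact algebraic certificates.

We obtain the following results for elliptic polynomial diffusions:

- On every bounded semialgebraic domain equal to the interior of its closure, a lifted hierarchy converges root-exponentially for each joint moment of the exit time and location, if the initial law has compact support in the domain (Theorem 1). For a fixed problem, accuracy $\varepsilon$ is thus certified at degree $O(\log^2(1/\varepsilon))$, by an SDP of size polynomial in $\log(1/\varepsilon)$.
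- On the square, polynomial test functions cannot achieve this rate, and the rate is exact for our choice of degrees (Theorem 2).

Several ingredients have known antecedents. The added variables are a polynomial form of the sinh substitution of spectral methods [22]. Lemma 2 is a variant of the extension property of Mostowski's Lipschitz stratifications [16], derived here from a theorem of Fefferman and Shvartsman [6]. Deforming an elliptic equation into the complex domain is the idea of complex scaling [1]. SOS certificates are obtained by truncating smooth or analytic ones in [3, 23].

Sections 2 and 3 state the problem, the hierarchy and the main theorem. Its proof occupies Sections 4 to 7. Section 8 treats the square, and Section 9 lists some open questions.

## 2 Exit time problem

Let $n\ge2$ and let $\mathscr X\subset[-1,1]^n$ be a nonempty open semialgebraic set with $\mathscr X=\operatorname{int}\overline{\mathscr X}$. Fix descriptions by finitely many nonempty basic sets,
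$$
\overline{\mathscr X}=\bigcup_{\alpha\in I}\mathscr Z_\alpha,\qquad \partial\mathscr X=\bigcup_{\alpha\in I^\partial}\mathscr Z_\alpha,\qquad \mathscr Z_\alpha=\{x\in\mathbb R^n: h_j(x)\ge0,\ j\in J_\alpha\},
$$
with polynomials $h_j$ scaled so that $|h_j|\le1$ on $\overline{\mathscr X}$. Consider the SDE
$$
d\mathbf X=\mathbf b(\mathbf X)dt+\mathbf B(\mathbf X)d\mathbf W,\qquad \mathbf X(0)=x,
$$
up to its exit time $\tau_x$ from $\mathscr X$. We assume that $\mathbf b$ and $\mathbf B$ are polynomial and that $\mathbf A=(a_{ij}):=\frac12\mathbf B\mathbf B^T$ is positive definite on $\overline{\mathscr X}$. As in [11], we write
$$
-Lv:=\sum_{i,j} a_{ij}\partial_i\partial_jv+\sum_i b_i\partial_iv .
$$

By the theorems of Weierstrass and Sard, there is a polynomial $h_*\ge0$ with $h_*\le1$ on $\overline{\mathscr X}$, such that $\mathscr U:=\{h_*<2\}$ is bounded and smooth and $\mathbf A\succ0$ on $\overline{\mathscr U}$. There is also a polynomial $\psi_0$ with $\psi_0\ge2$ and $L\psi_0\ge2$ on $\overline{\mathscr U}$: approximate a multiple of $C-e^{\lambda x_1}$ in $C^2$, with $\lambda$ and then $C$ large. Hence $E\tau_x$ is bounded uniformly in $x$, and by the Markov property so is each moment of $\tau_x$.

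Given a polynomial $g$, an integer $m\ge0$ and a probability measure $\xi$ with compact support in $\mathscr X$, the quantity of interest is
$$
v^*_\xi:=\langle v_m^*,\xi\rangle,\qquad\text{where}\quad v^*_l(x):=E[\tau_x^l\,g(\mathbf X(\tau_x))].
$$
The case $m=0$ is the problem of [11], and $g=1$ gives the exit time moments.

Put $g_0:=g$ and $g_l:=0$ for $l\ge1$. Terms with index $-1$ are zero. For $l\geq1$ the Markov property gives $v_l^*(x)=l\,E\int_0^{\tau_x}v^*_{l-1}(\mathbf X(t))dt$. By Dynkin's formula and induction on $l$, functions $v_l\in C^2(\overline{\mathscr X})$ with
$$
Lv_l\ge l\,v_{l-1}\ \text{ in }\mathscr X,\qquad v_l\ge g_l\ \text{ on }\partial\mathscr X,\qquad l=0,\dots,m, \tag{1}
$$
satisfy $v_m\ge v_m^*$. The reverse inequalities give $v_m\le v_m^*$.

**Remark 1.** The assumption $\mathscr X=\operatorname{int}\overline{\mathscr X}$ cannot simply be dropped. On a slit disc, the differential inequalities in (1) extend across the slit by continuity. Any resulting upper bound on the mean exit time therefore also bounds the mean exit time from the full disc.

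## 3 Lifted hierarchy

Complete the describing polynomials to a list $h_1,\dots,h_s$, with $|h_j|\le1$ on $\overline{\mathscr X}$. For odd $k$ define
$$
S_k(t):=\delta_k\sinh(k\operatorname{arsinh}t),\qquad \delta_k:=1/\sinh(k\operatorname{arsinh}1)\asymp(1+\sqrt2)^{-k}.
$$
This is an odd polynomial of degree $k$, with $S_k(1)=1$ and $S_k'\ge k\delta_k$ on $\mathbb R$. For instance, $S_1(t)=t$ and $S_3(t)=(3t+4t^3)/7$. We add variables $y_1,\dots,y_s$ subject to
$$
e_j(x,y):=S_k(y_j)-h_j(x)=0 .
$$
These equations have a unique real solution $y(x)$, which is analytic. We regard a polynomial $v(x,y)$ as the function $v(x,y(x))$. Accordingly, $L$ acts on $v$ through the vector fields
$$
\partial_{x_i}+\sum_j\frac{\partial_ih_j(x)}{S_k'(y_j)}\,\partial_{y_j},
$$
which annihilate every $e_j$. With $D:=\prod_jS_k'(y_j)^3$, the expression $DLv$ is a polynomial of degree at most $\deg v+O(k)$. The operator $-DL$ generates a time change of the process $(\mathbf X,y(\mathbf X))$.

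Let $\mathscr B_\alpha\subset[-1,1]^{n+s}$ be the box on which $y_j\ge0$ for $j\in J_\alpha$. Each of its sides is described by a quadratic polynomial $1-x_i^2$, $1-y_j^2$ or $y_j(1-y_j)$. Let $Q(\mathscr Z_\alpha)_{k,r}$ be the set of sums of an SOS, SOS multiples of these quadratics, and polynomial multiples of the $e_j$, each term having degree at most $r$. Its elements are nonnegative on $\mathscr Z_\alpha$.

Let $P_{k,r}$ be the space of polynomials $v$ such that $Dv$ and $DLv$ have degree at most $r$. For $r\ge\deg g$, the upper SOS problem is the SDP
$$
\begin{array}{rll}
d^{\max}_{k,r}:=\inf&\langle v_m,\xi\rangle\\
\text{s.t.}&D(Lv_l-l\,v_{l-1})\in Q(\mathscr Z_\alpha)_{k,r},&\alpha\in I,\\
&v_l-g_l\in Q(\mathscr Z_\alpha)_{k,r},&\alpha\in I^\partial,
\end{array} \tag{2}
$$
where $l=0,\dots,m$ and $v_l\in P_{k,r}$. The lower value $d^{\min}_{k,r}$ is the supremum obtained when the cones are replaced by their negatives.

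The moment problems have as unknowns linear functionals $\ell_{l,\alpha}$, nonnegative on $Q(\mathscr Z_\alpha)_{k,r}$, with $\ell_{m+1,\alpha}:=0$ and
$$
\sum_{\alpha\in I^\partial}\ell_{l,\alpha}(v)+\sum_{\alpha\in I}\big(\ell_{l,\alpha}(DLv)-(l+1)\ell_{l+1,\alpha}(Dv)\big)=1_{l=m}\langle v,\xi\rangle\qquad\forall v\in P_{k,r}.
$$
Let $p^{\min}_{k,r}$ and $p^{\max}_{k,r}$ be the infimum and supremum of $\sum_{\alpha\in I^\partial}\ell_{0,\alpha}(g)$. Take the exit measure and the occupation measure divided by $D$, weight them by $\binom ml t^{m-l}$, and split them among the pieces $\mathscr Z_\alpha$. By Dynkin's formula this gives a feasible point. With weak duality we get
$$
d^{\min}_{k,r}\le p^{\min}_{k,r}\le v^*_\xi\le p^{\max}_{k,r}\le d^{\max}_{k,r}
$$
for every list and every odd $k$.

**Theorem 1.** *Let $\mathscr X$ be a bounded semialgebraic set equal to the interior of its closure, described as in Section 2. Let $L$ be polynomial and elliptic on $\overline{\mathscr X}$. There is a list $h_1,\dots,h_s$, depending only on this description and on $L$, with the following property. For each polynomial $g$, each $m\ge0$ and each initial law $\xi$ with compact support in $\mathscr X$, there are $C,\kappa>0$ such that*
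$$
d^{\max}_{k,r}-d^{\min}_{k,r}\le Ce^{-\kappa k}\qquad\text{for all odd }k\ge C\text{ and all }r\ge Ck^2 .
$$
*In particular, if $k$ is the largest odd integer with $Ck^2\le r$, the gap is $O(e^{-\kappa'\sqrt r})$ for some $\kappa'>0$. Every list containing this one has the same property.*

To prove Theorem 1, we construct sub- and supersolutions which are holomorphic where the $h_j$ have nearly real values. In the variables $(x,y)$, this region has width of order $1/k$. Chebyshev truncation at degree $O(k^2)$ then yields both the test functions and their certificates.

Below, $C,N$ denote large constants and $\kappa,\gamma$ small positive constants. They may change from line to line. They never depend on $\delta$, $k$ or $r$, and they do not depend on the small parameter $\theta$ until it is fixed.

We use two standard facts from [4]. The first is the Łojasiewicz inequality: if $f_1,f_2$ are continuous semialgebraic functions on a compact set and $f_2$ vanishes wherever $f_1$ does, then $|f_2|^N\le C|f_1|$. The second is that a positive semialgebraic function of one variable behaves like a power near $0$.

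## 4 Complex sectors

In this section $0<\delta\le1$, and points range over a fixed bounded set, on which the constants may depend. For a finite set $\mathcal P$ of real polynomials, define a norm on tangent vectors $u$ at $z\in\mathbb C^n$ by
$$
\|u\|_{z,\mathcal P,\delta}^2:=|u|^2+\sum_{p\in\mathcal P}\frac{|dp_z(u)|^2}{|p(z)|^2+\delta^2}.
$$
It increases when $\mathcal P$ is enlarged or $\delta$ is decreased. If $z$ and $z'$ are joined by a path of $(\mathcal P,\delta)$-length at most $\theta\le1$, Gronwall's inequality gives
$$
|p(z')-p(z)|\le C\theta(|p(z)|+\delta),\qquad p\in\mathcal P. \tag{3}
$$

**Lemma 1.** *For each finite $\mathcal P\subset\mathbb R[x,t]$, where $t$ is a tuple of further variables, there are a finite $\mathcal P'\subset\mathbb R[x]$ and constants $N,C$ with the following property. For all complex $z,t,u$ and all $\delta$, there is a vector $u'$ with*
$$
\|(u,u')\|_{(z,t),\mathcal P,\delta}\le C\|u\|_{z,\mathcal P',\delta^N}.
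$$

**Proof:** Adding the variables one at a time, we may assume that $t$ is scalar. We may also assume $t\in\mathcal P$. We first find $\mathcal P'$ such that
$$
|dq_z(u)|\le|q(z)|\ \ \forall q\in\mathcal P'\quad\Longrightarrow\quad\forall t\ \exists u':\ |dp_{(z,t)}(u,u')|\le C|p(z,t)|\ \ \forall p\in\mathcal P. \tag{4}
$$
By Noetherian induction, it suffices to achieve (4) for $z$ in a dense Zariski open subset $\mathscr V^\circ$ of a given variety $\mathscr V\subset\mathbb C^n$, defined and irreducible over $\mathbb R$.

Put generators of the ideal of $\mathscr V$ in $\mathcal P'$. This forces $u$ to be tangent to $\mathscr V$, so polynomials vanishing on $\mathscr V\times\mathbb C$ can be discarded. Choose $\mathscr V^\circ$ smooth and so small that the others factor locally as
$$
p=p_0(z)\prod_i(t-t_i(z))^{m_{p,i}},
$$
with real polynomials $p_0$ and holomorphic roots $t_i$ which never coincide. Put the $p_0$ in $\mathcal P'$.

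By Hironaka's theorem [12], $\mathscr V^\circ$ is the complement of a simple normal crossings divisor in a smooth projective variety defined over $\mathbb R$. Each complex point of this variety has a polydisc neighborhood whose coordinates $\zeta_j$ are real rational functions of $z$, and in which the divisor is a union of hyperplanes $\zeta_j=0$. After we take suitable roots of the coordinates defining the divisor, each branch of $t_i-t_{i'}$ becomes meromorphic, with no zeros or poles off the divisor. It is therefore a Laurent monomial times a unit.

Cover the variety by finitely many slightly smaller polydiscs. Put the numerators and denominators of their coordinates in $\mathcal P'$, and remove the zeros of these polynomials from $\mathscr V^\circ$. The hypothesis of (4) now gives $|d\zeta_j(u)|\le2|\zeta_j|$, and hence
$$
|d(t_i-t_{i'})(u)|\le C|t_i-t_{i'}|.
$$
Given $t$, let $t_{i'}$ be a nearest root and set $u':=dt_{i'}(u)$. Then $|u'-dt_i(u)|\le C|t_{i'}-t_i|\le2C|t-t_i|$ for every $i$. The product rule proves (4).

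Now suppose, by homogeneity, that $\|u\|_{z,\mathcal P',\delta^N}\le1$. Then $|u|\le1$ and $\sum_q(|dq_z(u)|-|q(z)|)_+\le C\delta^N$. For large $N$, the Łojasiewicz inequality gives a pair $(z_1,u_1)$ within $C\delta$ of $(z,u)$ which satisfies the hypothesis of (4). Take the vector $u'$ associated with $(z_1,t,u_1)$. It is bounded because $t\in\mathcal P$. Thus $|dp_{(z,t)}(u,u')|\le C(|p(z,t)|+\delta)$ for all $p\in\mathcal P$. $\Box$

**Lemma 2.** *For each finite $\mathcal P\subset\mathbb R[x]$ and each ball in $\mathbb C^n$, there are a finite $\mathcal P'$ and constants $N,C$ with the following property. If $z_0$ is in the ball and $\|u\|_{z_0,\mathcal P',\delta^N}\le1$, there is a $C$-Lipschitz vector field $\mathbf V$ on the ball with $\mathbf V(z_0)=u$ and $\|\mathbf V(z)\|_{z,\mathcal P,\delta}\le C$ everywhere.*

**Proof:** We use the finiteness principle [6, Theorem 1.1]. Assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a metric space. If every subset of at most $2^d$ points admits a $\lambda$-Lipschitz selection, then the whole space admits a $C(d)\lambda$-Lipschitz selection.

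Our metric space is a maximal $\delta$-separated subset of the ball containing $z_0$. Assign $\{u\}$ to $z_0$, and assign $\{u':\|u'\|_{z,\mathcal P,\delta}\le C\}$ to every other point $z$.

Apply Lemma 1 with base variable $z_0$ and further variables $z_1,\dots,z_{4^n}$, to the polynomials $p(z_i)$ and the coordinates of all the differences $z_i-z_j$. For any choice of these points, it gives vectors $u_0=u,u_1,\dots,u_{4^n}$ with
$$
\|u_i\|_{z_i,\mathcal P,\delta}\le C,\qquad |u_i-u_j|\le C(|z_i-z_j|+\delta).
$$
By $\delta$-separation, this verifies the hypothesis of the finiteness principle.

Extend the resulting selection to a $C$-Lipschitz field on the ball. The norm bound persists, because the norms at points within distance $\delta$ are uniformly equivalent, and vectors of Euclidean size $O(\delta)$ have bounded norm. $\Box$

Define the open sector
$$
\mathscr S(\mathcal P,\theta,\delta):=\{z:\ |\operatorname{Re}z_i|<2,\ |\operatorname{Im}z_i|<\theta\ \ \forall i,\quad |\operatorname{Im}p(z)|<\theta(|p(z)|+\delta)\ \ \forall p\in\mathcal P\}.
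$$

**Lemma 3.** *For each finite $\mathcal P\subset\mathbb R[x]$, there are a finite $\mathcal P'$ and constants $N,C$ with the following property. For all small $\theta$ and all $\delta$, each $z\in\mathscr S(\mathcal P',\theta,\delta^N)$ is joined to a real point $x(z)$ by a path of $(\mathcal P,\delta)$-speed at most $C\theta$, parametrized by $[0,1]$. The path consists of $n$ arcs which depend continuously on $z$ in $C^1$.*

**Proof:** We use induction on $n$, the case $n=0$ being trivial. Write $z=(z',t)$, and enlarge $\mathcal P$ so that it is closed under $\partial_t$. Apply the induction hypothesis to the family and the scale given by Lemma 1. Let $\mathcal P'$ be the union of the resulting family and $\mathcal P$.

The vector $u'$ minimizing $\|(u,u')\|_{z,\mathcal P,\delta}$ is linear in $u$, with coefficients smooth in $z$. It defines a differential equation which lifts the path of $z'$ to a path starting at $z$. By Lemma 1, the lifted path has speed at most $C\theta$. It ends at a point $(x',t_1)$ with $x'$ real and $\eta:=\operatorname{Im}t_1=O(\theta)$. By (3), we have $|\operatorname{Im}p|\le C\theta(|p|+\delta)$ at this point for all $p\in\mathcal P$.

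The last arc is the segment from $t_1$ to $\operatorname{Re}t_1$. For $p\in\mathcal P$, let $P(\lambda):=p(x',t_1+\eta\lambda)$. Its coefficients are $\eta^j\partial_t^jp(x',t_1)/j!$, so their imaginary parts are at most $C\theta(\|P\|+\delta)$, where $\|\cdot\|$ is a coefficient norm. Conjugating the coefficients gives the polynomial $P(\lambda-2\mathrm i)$. Hence
$$
\|P(\cdot-2\mathrm i)-P\|\le C\theta(\|P\|+\delta).
$$
The kernel of this difference operator consists of the constants. For small $\theta$ it follows that $\|P-P(0)\|\le C\theta(|P(0)|+\delta)$. Thus $|P'(\lambda)|\le C\theta(|P(\lambda)|+\delta)$ for $|\lambda|\le1$, which is the required speed bound. $\Box$

## 5 Penalization and barrier

### 5.1 Exceptional set

The boundary $\partial\mathscr X$ separates $\mathscr X$ from its exterior in every ball centered on it. It therefore has pure dimension $n-1$.

By [14], a bounded semialgebraic set is a finite union of graphs, in suitable orthogonal coordinates, of Lipschitz semialgebraic maps on open sets. Thus $\partial\mathscr X$ is a finite union of Lipschitz graphs $\Gamma$ over sets $\overline{\mathscr D}$, with $\mathscr D\subset\mathbb R^{n-1}$ open and semialgebraic. Each $\partial\mathscr D$ is a $C^1$ hypersurface outside a compact semialgebraic subset $\mathscr N$ of dimension at most $n-3$.

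Let $\Sigma\subset\partial\mathscr X$ be the union of the graphs over these sets $\mathscr N$, and put $\varrho(x):=\operatorname{dist}(x,\Sigma)$. If $\Sigma$ is empty, put $\varrho:=1$.

For $x'\in\overline{\mathscr D}\setminus\mathscr N$, the set $\mathscr D\cap B(x',\rho)$ contains a ball of radius $\rho/4$ for all $\rho$ below a threshold. The largest such threshold is semialgebraic in $x'$ and locally bounded away from zero off $\mathscr N$. It is therefore bounded below by a constant times a power of the distance to $\mathscr N$. Consequently:

**(G)** If $x\in\Gamma$ and $\rho\le\kappa\varrho(x)^N$, then $\Gamma\cap B(x,\rho/2)$ contains the graph over a ball of radius $\kappa\rho$ in $\mathscr D$.

### 5.2 Penalized problem

From now on $\delta$ is small. Let $\sigma(t):=t+\sqrt{t^2+\delta^2}$, so that $\sigma'/\sigma=(t^2+\delta^2)^{-1/2}$. If $t$ is real and $|t'-t|\le\theta(|t|+\delta)$ with $\theta$ small, then
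$$
\sigma(t')=(1+O(\theta))\sigma(t),\qquad|\sigma'(t')|\le C,\qquad|\sigma(t')\sigma''(t')|\le C. \tag{5}
$$
We replace the boundary condition by the killing rate
$$
c:=\delta^{-1/2}\Big(\sum_{\alpha\in I}\Big(\sum_{j\in J_\alpha}\sigma(-h_j)\Big)^{-1}\Big)^{-1}>0 .
$$
On $\mathscr U$ it satisfies
$$
\kappa\delta^{-1/2}\operatorname{dist}(x,\overline{\mathscr X})^N\le c(x)\le C\delta^{-1/2}\big(\operatorname{dist}(x,\overline{\mathscr X})+\delta\big), \tag{6}
$$
where the lower bound follows from the Łojasiewicz inequality.

Put $f_l:=l\,g_{l-1}-Lg_l$, and let $w_l\in H_0^1(\mathscr U)$ solve $(L+c)w_l=f_l+l\,w_{l-1}$ for $l=0,\dots,m$. Then
$$
L(g_l+w_l)-l(g_{l-1}+w_{l-1})=-cw_l . \tag{7}
$$
Write $L=-\operatorname{div}(\mathbf A\nabla)+\beta\cdot\nabla$. We also consider the perturbed systems
$$
-\operatorname{div}(\tilde{\mathbf A}\nabla\tilde w_l)+\tilde\beta\cdot\nabla\tilde w_l+\tilde c\,\tilde w_l=\tilde f_l+l\,\tilde a\,\tilde w_{l-1},\qquad\tilde w_l\in H^1_0(\mathscr U), \tag{8}
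$$
with bounded measurable complex data $\mathfrak d=(\tilde{\mathbf A},\tilde\beta,\tilde c/c,\tilde a,\tilde f_0,\dots,\tilde f_m)$. The data are measured in the $L^\infty$ norm, and $\mathfrak d_0=(\mathbf A,\beta,1,1,f_0,\dots,f_m)$ denotes the unperturbed data.

**Lemma 4.** *There is $\theta_0>0$, independent of $\delta$, such that (8) has a unique solution for $\|\mathfrak d-\mathfrak d_0\|<\theta_0$. It is continuous in $x$, and its values are holomorphic in $\mathfrak d$. If $\|\mathfrak d-\mathfrak d_0\|\le\theta\le\theta_0/4$, then $|\tilde w_l|\le C\delta^{-C\theta}$ on $\mathscr U$, and*
$$
|\tilde w_l(x)|\le C\delta^{\gamma-C\theta}\qquad\text{if }\operatorname{dist}(x,\partial\mathscr X)\le\delta\text{ and }\varrho(x)\ge\delta^\gamma. \tag{9}
$$

**Proof:** *Step 1: complex data.* Let $\phi$ be a positive principal Dirichlet eigenfunction of the adjoint $L'$ on each component of a slightly larger smooth set. Then $\phi\ge\kappa$ and $L'\phi\ge0$ on $\overline{\mathscr U}$. For $w\in H_0^1$,
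$$
\operatorname{Re}\langle (L+c)w,\phi\bar w\rangle=\int\phi\,(\mathbf A\nabla w\cdot\nabla\bar w+c|w|^2)+\tfrac12\int|w|^2L'\phi .
$$
The perturbation changes this by at most $C\theta_0\int(|\nabla w|^2+c|w|^2)$. For small $\theta_0$, the Lax–Milgram theorem gives unique solutions, holomorphic in $\mathfrak d$ as elements of $H^1_0$, with
$$
\int_{\mathscr U}\big(|\nabla\tilde w_l|^2+c|\tilde w_l|^2\big)\le C. \tag{10}
$$

For each $q\in[2,\infty)$, the operator $L$ is an isomorphism $W_0^{1,q}\to W^{-1,q}$. So are its small $L^\infty$ perturbations in divergence form. Move $\tilde c\tilde w_l$ to the right-hand side of (8), and apply this fact and the Sobolev embedding for finitely many $q$. Since $c\le C\delta^{-1/2}$, we obtain $\|\tilde w_l\|_{C^{1/2}}\le\delta^{-C}$. In particular, the point values are uniform limits of local averages, so they are holomorphic in $\mathfrak d$.

*Step 2: real data.* Now $\tilde c\ge0$. By induction on $l$, the function $u:=|\tilde w_l|$ is a weak subsolution,
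$$
-\operatorname{div}(\tilde{\mathbf A}\nabla u)+\tilde\beta\cdot\nabla u\le C,
$$
and $u\le C$ by the maximum principle [7, Theorem 8.16]. Let $\mathscr O:=\mathscr U\setminus\overline{\mathscr X}$. The $t$-neighborhood of $\partial\mathscr X$ has volume $O(t)$, so (6) and (10) give $\int_{\mathscr O}u^2\le Ct+C\delta^{1/2}t^{-N}$. Choosing $t$ as a power of $\delta$ yields $\int_{\mathscr O}u^2\le C\delta^\gamma$.

Consider a graph $\Gamma$ over $\overline{\mathscr D}$. Outside a subset of lower dimension, $\partial\mathscr X$ coincides locally with $\Gamma$, and one side of $\Gamma$ lies in $\mathscr O$. The maximal length of an open vertical segment in $\mathscr O$ ending at a given point of $\Gamma$ is thus a semialgebraic function on $\mathscr D$. It is positive and continuous off a closed semialgebraic set of lower dimension, so it is bounded below by a constant times a power of the distance to that set and $\partial\mathscr D$. Hence it exceeds $t$ outside a set of measure $Ct^\gamma$. Integrating along these segments gives
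$$
\int_{\mathscr D}(u|_\Gamma)^2\le Ct^\gamma+\frac2t\int_{\mathscr O}u^2+2t\int_{\mathscr U}|\nabla u|^2 .
$$
For a suitable $t$ this is at most $\eta^4$, where $\eta\ge\delta$ is a fixed positive power of $\delta$. Thus $u|_\Gamma\le\eta$ outside a subset of $\mathscr D$ of measure $\eta^2$.

Let $x\in\Gamma$ satisfy $\varrho(x)\ge\delta^\gamma/2$, with $\gamma$ so small that (G) applies for all $\rho\le\eta^{1/(2n)}$. For $\eta^{1/n}\le\rho\le\eta^{1/(2n)}$, put
$$
u_1:=(u-\eta)_+,\qquad M(\rho):=\sup_{B(x,\rho)}u_1,\qquad \bar M:=M(4\rho)+\rho .
$$
The function $u_1|_\Gamma$ vanishes over at least half of the ball given by (G). The upward vertical segments of length $\epsilon\rho$ starting at these zeros fill a set $\mathscr T\subset B(x,\rho)$ with $|\mathscr T|\ge\kappa\epsilon\rho^n$. Caccioppoli's inequality for the subsolution $u_1$ gives
$$
\int_{\mathscr T}u_1^2\le\epsilon^2\rho^2\int_{B(x,\rho)}|\nabla u_1|^2\le C\epsilon^2\rho^n\bar M^2\le C\epsilon|\mathscr T|\bar M^2 .
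$$
For a small fixed $\epsilon$, it follows that $u_1\le\bar M/2$ on half of $\mathscr T$. The weak Harnack inequality [7, Theorem 8.18], applied to $\bar M-u_1$, then gives
$$
\kappa\bar M\le\rho^{-n}\int_{B(x,2\rho)}(\bar M-u_1)\le C\big(\bar M-M(\rho)+\rho^2\big).
$$
Thus $M(\rho)\le(1-\kappa)M(4\rho)+C\rho$. Iterating over the range of $\rho$ shows that $u\le C\delta^\gamma$ on $B(x,\delta)$, after decreasing $\gamma$. For real data we have therefore proved both estimates without the factor $\delta^{-C\theta}$.

*Step 3: interpolation.* Write $\mathfrak d=\mathfrak d_0+\mathfrak a+\mathrm i\mathfrak b$ with $\mathfrak a,\mathfrak b$ real. Consider $\tilde w_l(x)$ for the data $\mathfrak d_0+\mathfrak a+\lambda\mathfrak b$, as a function of $\lambda$ in the upper half-disc of radius $\theta_0/(2\theta)$. It is bounded by $\delta^{-C}$, and Step 2 bounds it on the diameter. The semicircle has harmonic measure $O(\theta)$ at $\lambda=\mathrm i$. The two-constants theorem gives the result. $\Box$

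### 5.3 Barrier

Estimate (9) says nothing near $\Sigma$. Since $\Sigma$ has codimension at least three, the error there can be absorbed by an explicit supersolution.

**Lemma 5.** *There are a finite $\mathcal P\subset\mathbb R[x]$, independent of $\delta$, and algebraic functions $\Psi=\Psi_\delta$ with $0\le\Psi\le C\varrho^{-N}$ on $\mathscr U$ and the following property. If $z$ is joined to $x\in\mathscr U$ by a path of sufficiently small $(\mathcal P,\delta^5)$-length, then $\Psi$ is holomorphic near $z$ and*
$$
\operatorname{Re}\Psi(z)\ge\kappa(\varrho(x)+\delta)^{-\gamma},\qquad\operatorname{Re}L\Psi(z)\ge\kappa|\Psi(z)| .
$$

**Proof:** If $\Sigma$ is empty, take $\Psi=\psi_0$. Otherwise, write $\Sigma$ as a finite union of nonempty sets $\{F=0,\ q_1>0,\ q_2>0,\dots\}$, where $F:\mathbb R^n\to\mathbb R^d$ and the $q_i$ are polynomial and the Jacobian $F'$ has rank $d$ on the set. This is possible because a variety is generically a smooth complete intersection. Necessarily $d\ge3$.

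For each piece, let $G:=F'\mathbf AF'^T$ and, using principal branches, define
$$
J:=\det G,\quad P:=F^T\operatorname{adj}(G)F,\quad R:=(P+\delta^2)^{1/2},\quad\omega:=J\prod_i\sigma(q_i),\quad\psi:=\omega^MR^{-1/2}.
$$
On $\overline{\mathscr U}$ we have $\kappa J|F|^2\le P\le C|F|^2$ and $0\le\omega\le CJ$.

As functions of $(x,\delta)\in\overline{\mathscr U}\times[0,1]$, the product $\omega\varrho$ vanishes wherever $R$ does. We can therefore fix an integer $M\ge7$ with $(\omega\varrho)^M\le CR$, which gives $\psi\le C\varrho^{-M}$. On the other hand, the sum $\sum\psi$ over the pieces tends to infinity as $(x,\delta)$ tends to any point of $\Sigma\times\{0\}$. Compactness and semialgebraicity give
$$
1+\sum\psi(x)\ge\kappa(\varrho(x)+\delta)^{-\gamma}. \tag{11}
$$

Differentiation yields
$$
-LP=2dJ+O(|F|),\qquad\mathbf A\nabla P\cdot\nabla P=4JP+O(|F|^3),\qquad\nabla P=O(|F|),
$$
and
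$$
L\psi=-\tfrac14\omega^MR^{-5/2}LP-\tfrac5{16}\omega^MR^{-9/2}\mathbf A\nabla P\cdot\nabla P+\tfrac12R^{-5/2}\mathbf A\nabla(\omega^M)\cdot\nabla P+R^{-1/2}L(\omega^M).
$$
By (5), we have $|\nabla(\omega^M)|\le C|\omega|^{M-1}$ and $|L(\omega^M)|\le C|\omega|^{M-2}$.

At the real point $x$, put $Y:=\omega^MJR^{-5/2}$ and $Z:=\omega^{M-2}R^{-3/2}$. Since $M\ge7$ and $\omega\le CJ$, we have $Z\le CY^{3/5}$. If $J>0$, then $|F|\le CRJ^{-1/2}$, and the four terms of $L\psi(x)$ are respectively
$$
\tfrac d2Y+O(Z),\qquad-\tfrac54\tfrac{P}{R^2}Y+O(Z),\qquad O(Z),\qquad O(Z).
$$
If $J=0$, all four terms vanish, as do $Y$ and $Z$. In both cases $L\psi(x)\ge Y/4-CZ$.

Let $\mathcal P$ contain $J$, the $q_i$, $P$, the $\partial_jP$, $LP$ and $\mathbf A\nabla P\cdot\nabla P$ for every piece, and let $\theta$ be the length of the path. By (3) and (5), passing from $x$ to $z$ multiplies $R$ and the $\sigma(q_i)$ by $1+O(\theta)$. It multiplies the polynomials of $\mathcal P$ by $1+O(\theta)$, up to additive errors $O(\delta^5)$. Since $R\ge\delta$ at $x$, these additive errors contribute $O(1)$ to $\psi$ and to each of the four terms.

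The first two terms thus change by $O(\theta)(Y+Z)+O(1)$, and the last two remain $O(Z+1)$. For small $\theta$ we obtain
$$
\operatorname{Re}L\psi(z)\ge Y/8-C,\qquad\psi(z)=(1+O(\theta))\psi(x)+O(1).
$$
Moreover $\psi(x)\le CZ\le C(Y+1)$. By (11), the function $\Psi:=\sum\psi+C_1\psi_0$ has the required properties for a large constant $C_1$. $\Box$

## 6 Holomorphic sub- and supersolutions

**Lemma 6.** *There are a finite $\mathcal P\subset\mathbb R[x]$ and an exponent $N$, depending only on $L$ and the description of $\mathscr X$, with the following property. Given $g$ and $m$, there are $\theta,\gamma>0$ such that, for all small $\delta$, there are holomorphic functions $V_0^\pm,\dots,V_m^\pm$ on*
$$
\mathscr S:=\mathscr S(\mathcal P,\theta,\delta^N)\cap\{|h_*|<5/4\}
$$
*which are bounded by $\delta^{-1}$ and satisfy*
$$
\begin{array}{ll}
\pm\operatorname{Re}(LV_l^\pm-lV_{l-1}^\pm)\ge\delta&\text{on }\mathscr S_\alpha,\ \alpha\in I,\\
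\pm\operatorname{Re}(V_l^\pm-g_l)\ge\delta&\text{on }\mathscr S_\alpha,\ \alpha\in I^\partial,\\
|V_m^+-V_m^-|\le C\delta^\gamma\varrho^{-C}&\text{on }\mathscr X.
\end{array} \tag{12}
$$
*Here $\mathscr S_\alpha:=\{z\in\mathscr S:\operatorname{Re}h_j(z)\ge-\delta^N,\ j\in J_\alpha\}$.*

**Proof:** Let $\mathcal P_0$ be the set of describing polynomials. Lemma 2, applied to $\mathcal P_0$ on a large ball, gives $\mathcal P_1$ and $N_1$. Enlarge $\mathcal P_1$ to contain $\mathcal P_0$ and the family of Lemma 5. Increase $N_1$ so that $N_1\ge5$ and, by the Łojasiewicz inequality,
$$
x\in\mathscr U,\quad h_j(x)\ge-4\delta^{N_1}\ \ \forall j\in J_\alpha\quad\Longrightarrow\quad\operatorname{dist}(x,\mathscr Z_\alpha)\le\delta. \tag{13}
$$
Lemma 3 now gives $\mathcal P$ and $N\ge N_1$ such that each $z\in\mathscr S$ is joined to a real point $x(z)$ by a path of $(\mathcal P_1,\delta^{N_1})$-speed at most $C\theta$. For small $\theta$ we have $h_*(x(z))\le3/2$. We shall continue $w_l$ along these paths.

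*Step 1: deformed equations.* Consider maps $\Phi=\mathrm{id}+\varphi$, where $\varphi$ belongs to the Banach space of Lipschitz maps $\mathbb R^n\to\mathbb C^n$ vanishing outside $\mathscr U$. Let $\mathcal A(\theta)$ be the connected component of $0$ in the open set defined by
$$
\|\varphi\|_{\rm Lip}<\theta,\qquad|p\circ\Phi-p|<\theta(|p|+\delta)\ \text{ on }\overline{\mathscr U}\quad\forall p\in\mathcal P_0 .
$$
Associate with $\varphi$ the data $\tilde a=\det\Phi'$ and
$$
\tilde{\mathbf A}=\tilde a\,\Phi'^{-1}\mathbf A(\Phi)\Phi'^{-T},\quad\tilde\beta=\tilde a\,\Phi'^{-1}\beta(\Phi),\quad\tilde c=\tilde a\,c(\Phi),\quad\tilde f_l=\tilde a\,f_l(\Phi).
$$
These data are holomorphic in $\varphi$, and by (5) they are within $C\theta$ of $\mathfrak d_0$. For a fixed $x\in\mathscr U$, Lemma 4 therefore defines a holomorphic function $\Lambda(\varphi):=\tilde w_l(x)$ on $\mathcal A(\theta)$.

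If $\varphi$ is real, then $\Phi$ is a bi-Lipschitz change of variables of $\mathscr U$, and uniqueness gives $\Lambda(\varphi)=w_l(x+\varphi(x))$. So the derivative of $\Lambda$ in any direction vanishing at $x$ is zero at all real $\varphi$ near $0$. By the identity theorem, it is zero on all of $\mathcal A(\theta)$.

Thus $\Lambda$ is locally a holomorphic function of $\Phi(x)$ alone. Along any continuous path $\varphi_t$ in $\mathcal A(\theta)$ starting at $0$, these local functions continue $w_l$ analytically along $t\mapsto\Phi_t(x)$.

*Step 2: realizing a path.* Let $\zeta(t)$ be the path from $x=x(z)$ to $z$. Subdivide $[0,1]$ finely, respecting the arcs. On each subinterval, take the field $\mathbf V$ of Lemma 2, suitably scaled, for the position and velocity at the left endpoint. Add to it the vector $\dot\zeta(t)-\mathbf V(\zeta(t))$, which is constant in space and has size at most $\theta\delta$ if the subdivision is fine enough. Finally, multiply by a fixed smooth cutoff supported in the ball, equal to $1$ near $\{x\in\mathbb R^n:h_*(x)\le3/2\}$ and equal to $0$ on $\mathbb R^n\setminus\mathscr U$.

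The resulting time-dependent field on $\mathbb C^n$ is $C\theta$-Lipschitz, has $(\mathcal P_0,\delta)$-norm at most $C\theta$, and has $\zeta$ as an integral curve. By Gronwall's inequality and (3), its flow restricted to $\mathbb R^n$ defines a continuous path in $\mathcal A(C\theta)$. Hence $w_l$ continues along $\zeta$, and the value reached at $z$ obeys the bounds of Lemma 4 at the point $x(z)$.

The paths depend continuously on $z$, and they start in $\mathscr U$, where $w_l$ is real analytic. For nearby endpoints, the continuations are therefore given by the same finite chain of function elements. They define a single-valued holomorphic function $w_l$ on $\mathscr S$. Equation (7) persists, and $c(z)=(1+O(\theta))c(x(z))$ by (3) and (5).

*Step 3: absorbing the errors.* Let $z\in\mathscr S_\alpha$ and $x=x(z)$. By (3) and (13), we have $\operatorname{dist}(x,\mathscr Z_\alpha)\le\delta$. Let $\gamma_0\le1/2$ be an exponent valid in both Lemmas 4 and 5.

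If $\alpha\in I$, then (6) gives $|c(z)w_l(z)|\le C\delta^{1/2-C\theta}$. If $\alpha\in I^\partial$, then
$$
|w_l(z)|\le C\delta^{\gamma_0^2-C\theta}\operatorname{Re}\Psi(z).
$$
This follows from (9) when $\varrho(x)\ge\delta^{\gamma_0}$. Otherwise it follows from $|w_l(z)|\le C\delta^{-C\theta}$ and $\operatorname{Re}\Psi(z)\ge\kappa\delta^{-\gamma_0^2}$.

Fix $\theta$ with $C\theta\le\gamma_0^2/4$, and put $\gamma:=\gamma_0^2/2$. By Lemma 5, there is a constant $K\ge1$ such that $\operatorname{Re}(K^lL\Psi-lK^{l-1}\Psi)\ge\kappa$ on $\mathscr S$ for all $l\le m$. By (7), the functions
$$
V_l^\pm:=g_l+w_l\pm\delta^\gamma K^l\Psi
$$
satisfy (12) for small $\delta$. They are bounded by $\delta^{-1}$, since $|\Psi|\le C\delta^{-1/2}$. $\Box$

## 7 SOS certificates

Let $\mathscr Y:=\{(z,y)\in\mathbb C^{n+s}:e(z,y)=0\}$, where $e=(e_1,\dots,e_s)$ and $s\ge2$. The Bernstein ellipse of $[-1,1]$ that we use is $\{\cos\lambda:|\operatorname{Im}\lambda|<\theta/k\}$, and that of $[0,1]$ is its affine image. Let $\mathscr E_\alpha(\theta)$ be the product of the ellipses of the sides of $\mathscr B_\alpha$. Let $\mathscr E(\theta)\supset\mathscr E_\alpha(\theta)$ be the corresponding product for $[-1,1]^{n+s}$. Here $\theta$ is small and fixed.

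If $t$ lies in one of these ellipses and $t_0$ is the nearest point of its interval, then $k\operatorname{arsinh}t=k\operatorname{arsinh}t_0+O(\theta)$. Hence, with absolute constants,
$$
|S_k(t)-S_k(t_0)|\le C\theta(|S_k(t_0)|+\delta_k),\qquad S_k'(t)=(1+O(\theta))S_k'(t_0). \tag{14}
$$
In particular $S_k$ is bounded on the ellipse, and $\operatorname{Re}S_k'\ge e^{-Ck}$ there. As the ellipse is convex, $S_k$ is univalent on it.

A holomorphic function bounded by $e^{Ck}$ on $\mathscr E_\alpha(\theta)$ has tensor Chebyshev coefficients of size $O(e^{Ck-\theta d/k})$ in total degree $d$. This has the following consequence.

**(T)** For every $C'$, truncation at a degree $O(k^2)$ leaves a remainder of size at most $e^{-C'k}$, both in the $\ell^1$ norm of the coefficients and uniformly on $\mathscr E_\alpha(\theta/2)$.

Property (T) and the next lemma also hold for $\mathscr E$.

**Lemma 7.** *(i) If $u$ is holomorphic and bounded by $1$ on $\mathscr Y\cap\mathscr E_\alpha(\theta)$, there is a holomorphic function on $\mathscr E_\alpha(\theta/2)$, bounded by $e^{Ck}$, which agrees with $u$ on $\mathscr Y$.*

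*(ii) If $u$ is holomorphic and bounded by $1$ on $\mathscr E_\alpha(\theta)$ and vanishes on $\mathscr Y$, then $u=\sum_j\lambda_je_j$ on $\mathscr E_\alpha(\theta/2)$, with holomorphic $\lambda_j$ bounded by $e^{Ck}$.*

**Proof:** We work on the convex set $\mathscr E':=\mathscr E_\alpha(3\theta/4)$. The boundaries of the three nested sets are at distance at least $\kappa k^{-2}$ from each other. By the mean value inequality, it suffices to obtain bounds in $L^2(\mathscr E')$.

By (14) and Koebe's theorem, for a suitable $\eta=e^{-Ck}$ the map
$$
\pi(z,y):=\big(z,(S_k^{-1}(h_j(z)))_j\big)
$$
is holomorphic from $\mathscr E'\cap\{|e|<\eta\}$ into $\mathscr Y\cap\mathscr E_\alpha(\theta)$. It moves points by at most $e^{Ck}|e|$.

(i) Let $\chi$ be a cutoff function of $|e|/\eta$, equal to $1$ for $|e|\le\eta/4$ and to $0$ for $|e|\ge\eta/2$. Hörmander's theorem [13, Theorem 4.4.2] solves $\bar\partial U=f$ for $\bar\partial$-closed $f$ on a bounded pseudoconvex set. For any plurisubharmonic $\phi$ it gives $\int|U|^2e^{-\phi}\le C\int|f|^2e^{-\phi}$, where $C$ depends only on the diameter.

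Take $f=(u\circ\pi)\bar\partial\chi$ and $\phi=2s\log|e|$. Then $\int|U|^2|e|^{-2s}\le e^{Ck}$. The function $U$ is holomorphic near $\mathscr Y$. It vanishes on $\mathscr Y$, because $|e|^{-2s}$ is not locally integrable there. Since $e$ is bounded, $\chi\cdot(u\circ\pi)-U$ is the required extension.

(ii) Cauchy's estimate and the map $\pi$ give $|u|\le e^{Ck}|e|$ on $\mathscr E'$. The change of variables $(z,y)\mapsto(z,e)$ is injective, with Jacobian at least $e^{-Ck}$. Since $|e|^{1-2s}$ is locally integrable on $\mathbb C^s$, we get $\int_{\mathscr E'}|u|^2|e|^{-2s-1}\le e^{Ck}$.

Skoda's theorem [21, Théorème 1] states the following on a pseudoconvex set, for $a>s-1$. If $\int|u|^2|e|^{-2a-2}<\infty$, then $u=\sum_j\lambda_je_j$ with holomorphic $\lambda_j$ and
$$
\int|\lambda|^2|e|^{-2a}\le\frac a{a-s+1}\int|u|^2|e|^{-2a-2}.
$$
Taking $a=s-1/2$ proves (ii). $\Box$

**Lemma 8.** *For every $C_0$ there is $C$ with the following property. Let $F$ be a real polynomial of degree at most $C_0k^2$ such that*
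$$
|F|\le e^{C_0k}\ \text{ on }\mathscr E_\alpha(\theta),\qquad\operatorname{dist}\big(F,(-\infty,0]\big)\ge e^{-C_0k}\ \text{ on }\mathscr Y\cap\mathscr E_\alpha(\theta).
$$
*Then $F\in Q(\mathscr Z_\alpha)_{k,r}$ for all $r\ge Ck^2$.*

**Proof:** Let $\eta:=e^{-C_0k}/2$. The principal square root of $F-\eta$ is holomorphic on $\mathscr Y\cap\mathscr E_\alpha(\theta)$. Extend it to a function $u$ by Lemma 7(i). After replacing $u(\zeta)$ by $(u(\zeta)+\overline{u(\bar\zeta)})/2$, we may assume that $u$ is real at real points. Lemma 7(ii) and the same symmetrization give
$$
F=\eta+u^2+\sum_j\lambda_je_j\qquad\text{on }\mathscr E_\alpha(\theta/4),
$$
where all functions are bounded by $e^{Ck}$ and have real Chebyshev coefficients.

The $\ell^1$ norm of Chebyshev coefficients is submultiplicative. By (T), there are truncations $\hat u,\hat\lambda_j$ of degree $O(k^2)$ such that
$$
F=\hat u^2+\sum_j\hat\lambda_je_j+(\eta+R),
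$$
where $R$ is a polynomial of degree $O(k^2)$ and of $\ell^1$ norm at most $\eta$. Thus $\eta+R$ is a nonnegative combination of $1$ and of polynomials $1\pm T$, where $T=\prod_iT_{d_i}$ is a tensor Chebyshev polynomial of the box. The standard identities
$$
1\pm T=\tfrac12(1\pm T)^2+\tfrac12\sum_i(1-T_{d_i}^2)\prod_{j<i}T_{d_j}^2,\qquad1-T_d(t)^2=(1-t^2)U_{d-1}(t)^2
$$
show that $1\pm T$ belongs to the module at degree $2\deg T$. $\Box$

**Proof of Theorem 1:** Take any list which contains the describing polynomials, $h_*$, and positive multiples of the members of the family $\mathcal P$ of Lemma 6. For large $k$, define $\delta$ by $\delta^N=\delta_k$. By (14), there is a small fixed $\theta'$ such that the projection $(z,y)\mapsto z$ maps $\mathscr Y\cap\mathscr E(\theta')$ into $\mathscr S$, and maps $\mathscr Y\cap\mathscr E_\alpha(\theta')$ into $\mathscr S_\alpha$. We can also ensure that $|\arg D|\le\pi/4$ and $|D|\ge e^{-Ck}$ on $\mathscr E(\theta')$.

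Regard $V_l^\pm$ as functions on $\mathscr Y\cap\mathscr E(\theta')$. Extend them by Lemma 7(i), and symmetrize them under conjugation. The inequalities (12) still hold on $\mathscr Y$, because the lifted operator $L$ is real and is built from vector fields tangent to $\mathscr Y$.

The coefficients of the lifted operator are bounded by $e^{Ck}$ on $\mathscr E(\theta')$. By (T) and Cauchy's estimates, there are real polynomials $v_l^\pm$ of degree $O(k^2)$ with
$$
|v_l^\pm-V_l^\pm|+|L(v_l^\pm-V_l^\pm)|\le\frac{\delta}{2(m+1)}\qquad\text{on }\mathscr E(\theta'/8).
$$
They satisfy the first two lines of (12) on $\mathscr Y\cap\mathscr E_\alpha(\theta'/8)$, with $\delta/2$ in place of $\delta$.

Consider the polynomials $\pm D(Lv_l^\pm-l\,v_{l-1}^\pm)$ for $\alpha\in I$, and $\pm(v_l^\pm-g_l)$ for $\alpha\in I^\partial$. On $\mathscr Y\cap\mathscr E_\alpha(\theta'/8)$ they have argument in $[-3\pi/4,3\pi/4]$ and modulus at least $e^{-Ck}$. On $\mathscr E(\theta'/8)$ they are bounded by $e^{Ck}$. By Lemma 8, they belong to $Q(\mathscr Z_\alpha)_{k,r}$ for $r\ge Ck^2$.

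Thus $v^+$ is feasible for (2), and $v^-$ is feasible for the lower problem. Since $\varrho$ is bounded away from zero on the support of $\xi$, the last line of (12) gives
$$
d^{\max}_{k,r}-d^{\min}_{k,r}\le\langle v_m^+-v_m^-,\xi\rangle\le C\delta^\gamma\le Ce^{-\kappa k}.\qquad\Box
$$

## 8 Example

The classical corner singularity of the square shows why $k$ must grow with $r$.

**Theorem 2.** *Consider Brownian motion in $\mathscr X=(0,1)^2$, with $m=0$, $g(x)=|x|^2$ and $\xi$ compactly supported in $\mathscr X$. For every list $h_1,\dots,h_s$, there is $C$ such that*
$$
d^{\max}_{k,r}-v_\xi^*\ge e^{-Ck}r^{-8}\qquad\text{for all odd }k\text{ and all }r\ge2 .
$$

**Proof:** Let $v$ be feasible for (2), and put $u(x):=v(x,y(x))-|x|^2$. Then $u\ge0$ on $\partial\mathscr X$ and $\Delta u\le-4$ on $\overline{\mathscr X}$. After exchanging the coordinates if necessary, $\partial_1^2u(0)\le-2$.

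With $\epsilon:=\kappa\delta_k$, the function $\psi(t):=u(\epsilon t,0)$ is holomorphic in the unit disc. It is nonnegative on $[0,1/4]$, and $|\psi''(0)|\ge2\epsilon^2$. By Bézout's theorem in the variables $(t,y)$, it takes each value at most $q:=\lceil(Ck)^sr\rceil$ times.

We use the valency argument of [18]. Let $M(\rho):=\max_{|t|=\rho}|\psi|$ and $M_0:=\max_{[0,1/4]}\psi$. Cartwright's theorem for $q$-valent functions [9, Theorem 2.3] bounds $M(1/2)$ by $C^q$ times the largest modulus of the Taylor coefficients of order at most $q$. By Cauchy's estimate, $M(1/2)\le C^qM(1/4)$. The two-constants theorem gives $M(1/4)\le M(1/2)^{1-\gamma}M_0^\gamma$. Therefore $M(1/2)\le C^qM_0$.

For any fixed $C'$, a Taylor polynomial of degree $O(q)$ thus approximates $\psi$ in $C^2[0,1/4]$ within $e^{-C'q}M_0$. The Markov and Nikolskii inequalities for this polynomial yield
$$
|\psi''(0)|\le Cq^4M_0,\qquad M_0\le Cq^2\int_0^{1/4}\psi .
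$$
Since $0\le\psi\le M_0$, it follows that
$$
\int_0^{1/4}t\,\psi(t)\,dt\ge\frac1{2M_0}\Big(\int_0^{1/4}\psi\Big)^2\ge\kappa\epsilon^2q^{-8}.
$$

Near the corner, the Green potential of $\xi$ is at least $\kappa x_1x_2$, by Hopf's lemma and the maximum principle. So the exit law $\nu$ has density at least $\kappa x_1$ at $(x_1,0)$ for small $x_1$. Dynkin's formula gives
$$
\langle v,\xi\rangle-v^*_\xi\ge\langle u,\nu\rangle\ge\kappa\epsilon^4q^{-8}\ge e^{-Ck}r^{-8}.\qquad\Box
$$

The proof uses only the pointwise inequalities (1). With $k=1$, it therefore applies to any hierarchy whose supersolutions are polynomials in $x$. For the list and the choice of $k$ in Theorem 1, the two theorems show that the SOS gap on the square is $e^{-\Theta(\sqrt r)}$.

## 9 Conclusion

For elliptic polynomial diffusions on bounded semialgebraic domains equal to the interior of their closure, finitely many added state variables make the moment-SOS hierarchy converge root-exponentially. This holds for each joint moment of the exit time and location, and for initial laws with compact support in the domain.

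The result is asymptotic, and we have not tested it numerically. The list of Theorem 1 comes from resolution of singularities and may be very long, although the bounds are valid for any list. Short explicit lists for particular classes of domains would be useful in practice. Theorem 2 also leaves open whether taking $k$ much larger than $\sqrt r$ can give a faster rate.

## References

[1] J. Aguilar, J. M. Combes. A class of analytic perturbations for one-body Schrödinger Hamiltonians. Comm. Math. Phys. 22, 1971.

[2] I. Babuška, B. Guo. Regularity of the solution of elliptic problems with piecewise analytic data, Part I. SIAM J. Math. Anal. 19, 1988.

[3] F. Bach, A. Rudi. Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials. SIAM J. Optim. 33, 2023.

[4] J. Bochnak, M. Coste, M.-F. Roy. Real algebraic geometry. Springer, 1998.

[5] M. Costabel, M. Dauge, S. Nicaise. Analytic regularity for linear elliptic systems in polygons and polyhedra. Math. Models Methods Appl. Sci. 22, 2012.

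[6] C. Fefferman, P. Shvartsman. Sharp finiteness principles for Lipschitz selections. Geom. Funct. Anal. 28, 2018. arXiv:1801.00325.

[7] D. Gilbarg, N. S. Trudinger. Elliptic partial differential equations of second order. 2nd edition, Springer, 1983.

[8] A. Gopal, L. N. Trefethen. Solving Laplace problems with corner singularities via rational functions. SIAM J. Numer. Anal. 57, 2019.

[9] W. K. Hayman. Multivalent functions. 2nd edition, Cambridge University Press, 1994.

[10] K. Helmes, S. Röhl, R. H. Stockbridge. Computing moments of the exit time distribution for Markov processes by linear programming. Oper. Res. 49, 2001.

[11] D. Henrion, M. Junca, M. Velasco. Moment-SOS hierarchy and exit time of stochastic processes. arXiv:2101.06009, 2021.

[12] H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero. Ann. of Math. 79, 1964.

[13] L. Hörmander. An introduction to complex analysis in several variables. 3rd edition, North-Holland, 1990.

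[14] K. Kurdyka. On a subanalytic stratification satisfying a Whitney property with exponent 1. Lecture Notes in Math. 1524, Springer, 1992.

[15] J. B. Lasserre, T. Prieto-Rumeau. SDP vs. LP relaxations for the moment approach in some performance evaluation problems. Stoch. Models 20, 2004.

[16] T. Mostowski. Lipschitz equisingularity. Dissertationes Math. 243, 1985.

[17] D. J. Newman. Rational approximation to $|x|$. Michigan Math. J. 11, 1964.

[18] N. Roytwarf, Y. Yomdin. Bernstein classes. Ann. Inst. Fourier 47, 1997.

[19] C. Schlosser, M. Tacchi. Specialized effective Positivstellensätze for improved convergence rates of the moment-SOS hierarchy. arXiv:2403.05934, 2024.

[20] C. Schlosser, M. Tacchi, A. Lazarev. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436, 2024.

[21] H. Skoda. Application des techniques $L^2$ à la théorie des idéaux d'une algèbre de fonctions holomorphes avec poids. Ann. Sci. École Norm. Sup. 5, 1972.

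[22] T. W. Tee, L. N. Trefethen. A rational spectral collocation method with adaptively transformed Chebyshev grid points. SIAM J. Sci. Comput. 28, 2006.

[23] Y. Zhao, T. Gan. Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. arXiv:2610.26976, 2026.
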